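\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newcommand{\extsp}{$\exists$-single-peaked}

\title{A Short Direct Proof That Single-Peaked Consistency\\
for Weak Orders Is in P}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-peakedness can be extended to rankings with ties in several ways.
Fitzsimmons proved that three of them, Black's single-peaked and
single-plateaued preferences and Lackner's existential model, can be
recognized in polynomial time. His proof relies on an algorithm for the
consecutive ones problem. We give a short proof from first principles.
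We go through the pairs of candidates in lexicographic order, put the
first member of each undecided pair to the left of the second, and
propagate what the votes then force. Transitivity is never enforced: a
single exchange argument shows that, unless a conflict arises, the
result is an axis. For $n$ weak orders over $m$ candidates this takes
$O(nm^2)$ time in each of the three models. Repeated runs list all
consistent axes with polynomial delay.
\end{abstract}

\section{Introduction}

An electorate is single-peaked if the candidates can be placed on a line,
called an axis, so that each voter likes them less and less as they get
farther from that voter's favorite on either side~\cite{black48}. The
consistency problem asks whether a given profile has such an axis. For
votes with ties, that is, weak orders, one can pose it for Black's
single-peaked preferences, for his single-plateaued
preferences~\cite{black58}, or for Lackner's existential
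model~\cite{lackner}, in which ties may be broken at will.

Fitzsimmons~\cite{fitz} proved that all three problems are in P, which
answered a question of Lackner. Extending the method of Bartholdi and
Trick~\cite{bt} for total orders, he reduces each problem to testing a
0-1 matrix for the consecutive ones property. Fitzsimmons and
Lackner~\cite{fl} take the same route for general weak orders, with
running time $O(nm^2)$ for $n$ voters and $m$ candidates. Their other
algorithms need either a (possibly implicit) total order in the profile
or votes whose ties are all in last place.

The reduction is short, but it leaves the difficulty where it was,
because the consecutive ones problem is just the existential problem for
votes with at most two levels. A full proof along these lines must include
the analysis of overlapping rows by Fulkerson and Gross~\cite{fg}, the
PQ-trees of Booth and Lueker~\cite{bl}, or one of their successors, such
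as~\cite{mcc,raffinot}. We replace both the reduction and the algorithm it
calls by one graph search, whose correctness rests on one exchange
argument (Lemma~\ref{lem:key}). No decomposition or tree structure is
needed, no cited result is used in the proofs, and the running time is
still $O(nm^2)$.

The ingredients have a history. Our constraints on pairs of candidates are
those of McConnell's incompatibility graph~\cite{mcc}, which is bipartite
exactly when a matrix has the consecutive ones property. This is the
closest earlier result; Malekesmaeili et al.~\cite{mcs} derive it from
Tucker's forbidden submatrices. In social choice, similar encodings are used
by Magiera and Faliszewski~\cite{mf} for top-monotonic profiles, by
Fitzsimmons and Lackner~\cite{fl} for profiles that contain a total order,
and by Constantinescu and Wattenhofer~\cite{cw} for possibly
single-crossing approval ballots. The obstacle for such encodings is
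transitivity. The idea of avoiding cycles by choosing a solution
lexicographically is due to Hell and Huang~\cite{hh}, who applied it to
comparability graphs and proper interval graphs, among others. Splitting a
tournament into the in- and out-neighbors of a vertex is the step that
McConnell and de Montgolfier~\cite{mm} iterate to order a tournament
compatibly with its modules. Our contribution is the proof that combines
these ideas: one such split improves any solution that contains a cycle,
and this depends only on a one-line property of weak orders.

Section~\ref{sec:prelim} gives the definitions.
Section~\ref{sec:ext} contains the whole proof for the existential model,
and Sections~\ref{sec:plat} and~\ref{sec:sp} apply it to the other two.
Section~\ref{sec:all} recovers the accompanying results of~\cite{fitz} on
finding all axes and on matrices. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

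Let $C$ be a set of $m\ge 1$ candidates. A \emph{weak order} $v$ is a
complete and transitive relation $\succsim_v$ on $C$. We write $\succ_v$
for strict preference and $\sim_v$ for indifference, and we call the most
preferred candidates the \emph{tops} of $v$. A \emph{total order} is a weak
order without ties. It \emph{extends} $v$ if it agrees with all strict
preferences of $v$. A \emph{profile} $V$ is a list of $n\ge 1$ weak orders.
We store votes as arrays of ranks, so a comparison takes constant time.

\subsection{Variants of Single-Peakedness}

An \emph{axis} is a left-to-right ordering of $C$, and a \emph{segment} is
a possibly empty set of consecutive candidates on it.

\begin{definition}
With respect to an axis $A$, a weak order is
\begin{itemize}
\item \emph{single-plateaued} if its tops form a segment and every step
along $A$ away from this segment leads to a strictly worse candidate;
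\item \emph{single-peaked} if it is single-plateaued and has only one top;
\item \emph{\extsp} if some total order extending it is single-peaked.
\end{itemize}
A profile has one of these properties with respect to $A$ if all of its
votes do.
\end{definition}

Each variant has its \emph{consistency problem}.
\begin{description}
\item[Given:] A profile $V$ of weak orders over $C$.
\item[Question:] Does $V$ have the property with respect to some axis?
\end{description}
We call such an axis \emph{consistent}.

\subsection{Tournaments}

A \emph{tournament} on $C$ has exactly one of the arcs $a\to b$ and
$b\to a$ for any two distinct candidates $a,b$. We regard an axis as the
tournament in which $a\to b$ means that $a$ is to the left of $b$. A
tournament is an axis exactly when it is transitive, that is, when it has
no \emph{cyclic triangle} $a\to b\to c\to a$. A set
$S\subseteq C\setminus\{b\}$ is \emph{on one side of $b$} if $s\to b$ for
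all $s\in S$, or $b\to s$ for all $s\in S$.

Number the candidates $1,\dots,m$ in any way. For $a\ne b$, let $x_{ab}=1$
if $a\to b$ and $x_{ab}=0$ otherwise. The \emph{code} of the tournament is
the bit string
\[
x_{12}\,x_{13}\cdots x_{1m}\;\;x_{23}\cdots x_{2m}\;\;\cdots\;\;x_{m-1,m}.
\]
Codes are compared lexicographically.

\section{Results}\label{sec:results}

\subsection{Existentially Single-Peaked Consistency}\label{sec:ext}

For a vote $v$ and a candidate $b$, let $N_v(b)=\{a : a\succ_v b\}$.
Since $p\notin N_v(b)$ means $b\succsim_v p$, for all $b,p\in C$ we have
\begin{equation}\label{eq:star}
b\notin N_v(b),\qquad\text{and}\qquad
p\notin N_v(b)\ \Longrightarrow\ N_v(b)\subseteq N_v(p). \tag{$*$}
\end{equation}

\begin{definition}
A tournament is \emph{admissible} if $N_v(b)$ is on one side of $b$ for
every $v\in V$ and $b\in C$.
\end{definition}

For axes this is Lackner's condition that no vote has a valley. The next
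lemma is his~\cite{lackner}, and we include the standard proof.

\begin{lemma}\label{lem:ext}
A profile $V$ of weak orders is \extsp\ with respect to an axis $A$ if and
only if $A$ is admissible.
\end{lemma}

\begin{proof}
If $b$ lies between two members of $N_v(b)$, then every extension of $v$
ranks $b$ below both, so none is single-peaked. Conversely, let $A$ be
admissible and $v\in V$. In any nonempty segment, one of the ends is least
preferred by $v$ within that segment, as otherwise a least preferred $b$
would have both ends in $N_v(b)$. Starting from $A$, delete such an end
repeatedly, and rank the candidates in reverse order of deletion. This
total order extends $v$. It is single-peaked because the candidates on
each side of its top were deleted from the outside in.
\end{proof}

So we are looking for an admissible tournament that is also transitive.
The following lemma says that transitivity comes for free.

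\begin{lemma}\label{lem:key}
If there is an admissible tournament, then the one with the largest code
is an axis.
\end{lemma}

\begin{proof}
Call this tournament $T$ and suppose that it is not an axis. Let $a$ be the
smallest candidate that lies on a cyclic triangle, say $a\to p\to c\to a$.
Put
\[
L=\{y : y\to p\},\qquad R=\{y : p\to y\},
\]
and obtain $T'$ from $T$ by reversing every arc that goes from $R$ to $L$.
We reach a contradiction by showing that $T'$ has a larger code and is
admissible.

Each reversed arc forms a cyclic triangle with $p$ in $T$, so no bit
$x_{ij}$ with $i<a$ changes. Since $a\in L$, no bit $x_{aj}$ decreases.
Since $c\in R$, the bit $x_{ac}$, where $c>a$, rises from $0$ to $1$. Thus
$T'$ has a larger code.

Now let $S=N_v(b)$, which is on one side of $b$ in $T$. We check that the
same holds in $T'$.
\begin{itemize}
\item Suppose $p\in S$, so $b\ne p$. Then in $T$ either $b\in L$ and all
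arcs between $b$ and $S$ leave $b$, or $b\in R$ and they all enter $b$. In
both cases none of them is reversed.
\item Suppose $p\notin S$. Then $S\subseteq N_v(p)$ by~\eqref{eq:star}, so,
as $T$ is admissible, $S$ is contained in one of $L$ and $R$. If $b$ is in
the other one, then in $T'$ all arcs between $b$ and $S$ go from $L$ to
$R$. If it is not, then none of them is reversed.\qedhere
\end{itemize}
\end{proof}

The admissible tournament with the largest code can be found greedily.

\begin{construction}\label{con:greedy}
Take a 0-1 variable $x_{ab}$ for each ordered pair of distinct candidates,
with the constraints $x_{ab}\ne x_{ba}$. For each $v\in V$ and $b\in C$,
list $N_v(b)$ as $a_1,\dots,a_k$ and add the constraints
$x_{a_ib}=x_{a_{i+1}b}$ for $1\le i<k$. View the variables as the vertices
of a graph and the constraints as its edges.

Scan $x_{12},x_{13},\dots,x_{m-1,m}$ in the order of the code. Whenever the
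current variable has no value, set it to $1$ and propagate the forced
values through its connected component. Reject if some constraint is
violated, and otherwise output the resulting tournament.
\end{construction}

\begin{example}\label{ex:one}
For the single vote $(1\sim 4\succ 2\sim 3)$ the equalities are
$x_{12}=x_{42}$ and $x_{13}=x_{43}$. Some solutions contain the cycle
$1\to2\to3\to1$, so the choice of solution matters. The construction sets
$x_{12}=1$ (forcing $x_{42}=1$), then $x_{13}=1$ (forcing $x_{43}=1$), then
$x_{14}=1$ and $x_{23}=1$. The output is the axis $1<4<2<3$.
\end{example}

\begin{theorem}\label{thm:ext}
Given a profile of $n$ weak orders over $m$ candidates,
Construction~\ref{con:greedy} outputs an axis with respect to which the
profile is \extsp, or correctly reports that there is none, in $O(nm^2)$
time. In particular, \extsp\ consistency for weak orders is in
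$\mathrm{P}$.
\end{theorem}

\begin{proof}
The solutions of the constraints are exactly the admissible tournaments.
Within a component one value determines all others, and complementing all
values preserves the constraints. So each component has either no solution
or two complementary ones. If the construction rejects, there is therefore
no admissible tournament, and by Lemma~\ref{lem:ext} no consistent axis.
Otherwise it has set the earliest code bit of every component to $1$, so
its output is the solution with the largest code. This is an axis by
Lemma~\ref{lem:key}, and it is consistent by Lemma~\ref{lem:ext}. The graph
can be built and searched in $O(nm^2)$ time, and the axis is read off by
listing the candidates in order of decreasing out-degree.
\end{proof}

\subsection{Single-Plateaued Consistency}\label{sec:plat}

Apart from Lemma~\ref{lem:ext}, the correctness proof above used nothing
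about the sets $N_v(b)$ except~\eqref{eq:star}. So we need only change the
sets. Let
\[
N'_v(b)=
\begin{cases}
\emptyset & \text{if $b$ is a top of $v$,}\\
\{a\ne b : a\succsim_v b\} & \text{otherwise.}
\end{cases}
\]
These sets also satisfy~\eqref{eq:star}. The implication is trivial if $b$
is a top or $p=b$. Otherwise $p\notin N'_v(b)$ means $b\succ_v p$, so $p$ is
not a top and all members of $N'_v(b)$ are strictly preferred to $p$.

\begin{lemma}\label{lem:plat}
A profile $V$ of weak orders is single-plateaued with respect to an axis
$A$ if and only if $A$ is admissible for the sets $N'_v(b)$.
\end{lemma}

\begin{proof}
Fix $v\in V$. If $b$ is not a top, then $N'_v(b)$ contains all tops. So it
is on one side of $b$ exactly when all tops are on one side of $b$ and
every candidate on the other side is strictly worse than $b$. This holds
for every non-top $b$ exactly when the tops form a segment and preference
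strictly decreases away from it.
\end{proof}

\begin{theorem}\label{thm:plat}
Single-plateaued consistency for weak orders can be decided, and a
consistent axis found if there is one, in $O(nm^2)$ time.
\end{theorem}

\begin{proof}
Run Construction~\ref{con:greedy} with $N'$ in place of $N$. The proof of
Theorem~\ref{thm:ext} applies with Lemma~\ref{lem:plat} in place of
Lemma~\ref{lem:ext}.
\end{proof}

For the vote of Example~\ref{ex:one} the equalities are now
$x_{12}=x_{32}=x_{42}$ and $x_{13}=x_{23}=x_{43}$, and the output is
$3<1<4<2$.

\subsection{Single-Peaked Consistency}\label{sec:sp}

\begin{theorem}\label{thm:sp}
Single-peaked consistency for weak orders can be decided, and a consistent
axis found if there is one, in $O(nm^2)$ time.
\end{theorem}

\begin{proof}
Reject if some vote has more than one top. Otherwise single-peaked and
single-plateaued mean the same, and Theorem~\ref{thm:plat} applies.
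\end{proof}

\subsection{All Axes and Consecutive-Ones Matrices}\label{sec:all}

The proof that the three problems are in P is now complete.
Fitzsimmons~\cite{fitz} also obtains all consistent axes, by means of a
PQ-tree. We can list them by renumbering the candidates.

\begin{corollary}\label{cor:all}
In each of the three variants, the consistent axes of a profile of weak
orders can be listed without repetition and with $O(nm^4)$ delay.
\end{corollary}

\begin{proof}
To test whether some consistent axis begins with $c_1,\dots,c_k$, give
these candidates the numbers $1,\dots,k$ and run the algorithm. An axis
begins in this way exactly when $x_{ij}=1$ for all $i\le k$ and $j>i$.
These bits form an initial block of the code, and the algorithm outputs the
consistent axis with the largest code, if there is one. So the answer is
yes exactly when it outputs an axis beginning with $c_1,\dots,c_k$. Now
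search the tree of prefixes depth first, entering only prefixes that pass
the test. The tree has depth $m$, each node has at most $m$ children, and
every node entered leads to a consistent axis. Hence $O(m^2)$ tests suffice
to reach the next axis or to finish.
\end{proof}

Finally we derive the matrix form in which the results are stated
in~\cite{fitz}. Index the columns of a 0-1 matrix by $C$ and identify each
row with the set of its 1's. The matrix has the \emph{consecutive ones
property} if some axis makes every row a segment. Fitzsimmons uses the
following three matrices.
\begin{itemize}
\item $M_1$ has the rows $B_{v,i}=\{c : |N_v(c)|<i\}$ for $v\in V$ and
$1\le i<m$.
\item $M_2$ has the rows of $M_1$ and, for each non-top indifference class
$\{a,b\}$ of size two in a vote $v$, the rows $U\cup\{a\}$, $U\cup\{b\}$ and
$U\cup\{a,b\}$, where $U=N_v(a)=N_v(b)$. If some non-top class has three or
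more members, then $M_2$ is instead a fixed matrix without the property.
\item $M_3$ is a fixed matrix without the property if some vote has more
than one top, and equals $M_2$ otherwise.
\end{itemize}

\begin{corollary}
A profile of weak orders is \extsp, single-plateaued, or single-peaked with
respect to some axis if and only if $M_1$, $M_2$, or $M_3$, respectively,
has the consecutive ones property.
\end{corollary}

\begin{proof}
An axis is admissible exactly when every $N_v(b)$ is a segment. Indeed, a
segment that omits $b$ is on one side of $b$, and on an admissible axis
\eqref{eq:star} puts $N_v(b)$ on one side of every $p$ outside it. The same
holds for $N'$.

Apart from $C$, the rows of $M_1$ are exactly the nonempty sets $N_v(b)$:
such a set equals $B_{v,|N_v(b)|}$, and a row $B_{v,i}\ne C$ equals $N_v(b)$
for a most preferred $b$ outside it. Lemma~\ref{lem:ext} gives the first
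claim.

If three non-top candidates are tied, two of them would lie on the same
side of the plateau, so the profile is not single-plateaued. Otherwise the
rows of $M_2$ are those of $M_1$ together with the nonempty sets $N'_v(b)$.
This is because $N'_v(b)=N_v(b)$ unless $b$ is in a non-top class $\{a,b\}$,
in which case $N'_v(b)=U\cup\{a\}$ and $U\cup\{a,b\}=B_{v,|U|+1}$. So $M_2$
has the property exactly when some axis is admissible for both $N'$ and
$N$. As $N_v(b)\subseteq N'_v(b)$, the former implies the latter, and
Lemma~\ref{lem:plat} gives the second claim. The third follows from the
second and the definition of single-peakedness.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

All three consistency problems for weak orders are solved by the same
greedy search, and property~\eqref{eq:star} is the reason that its output
is transitive. The argument also covers the consecutive ones problem
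itself: turn each row into a voter who prefers its 1's to its 0's and is
otherwise indifferent. Lemma~\ref{lem:key} then gives McConnell's
criterion, and Construction~\ref{con:greedy} finds a column order.

PQ-trees keep some advantages. They test a general matrix in linear time,
and they describe the consistent axes by a tree, which we do not construct.
It would be interesting to know whether a comparable exchange argument can
shorten other recognition proofs in which transitivity is the obstacle,
such as the one for possibly single-crossing approval ballots~\cite{cw}.

\end{document}
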